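\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\os}{\overline{\sigma}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On the minimal teaching sets of homogeneous threshold functions on three-dimensional convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subset\R^3$ be a convex body symmetric about the origin.
We prove that the minimal teaching set of a homogeneous threshold function on the integer points of $K$ has $3$ or $4$ elements, whatever the size and shape of $K$.
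Equivalently, the lines whose coefficient vectors are integer points of $K$ cut the projective plane into triangles and quadrilaterals only.
We count the functions of each kind exactly.
For wide bodies the average size of a minimal teaching set is asymptotically at least $34/11$, and ellipsoids are extremal.

As an application to line arrangements over $\Q$, we extend the known interval of limits of Chern slopes from $[2,19/8]$ to $[2,27/11]$, and lower the bound for the linear Harbourne constant from $-503/181$ to $-17/6$.
\end{abstract}

\section{Introduction}

A $\{0,1\}$-valued function on a finite set of points is a \emph{threshold function} if a hyperplane strictly separates its zeros from its ones.
It is \emph{homogeneous} if the hyperplane can be chosen through the origin.
A \emph{teaching set} of such a function is a set of points whose values distinguish it from all other functions of its class.

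On a planar rectangular grid, every minimal teaching set has $3$ or $4$ points \cite{SZ}.
Alekseyev, Basova and Zolotykh \cite{ABZ} counted the functions of both kinds and found that the average tends to $7/2$.
Dually, they obtained arrangements of lines in which about half of the cells are triangles and the others are quadrilaterals.
Harned and Liebman \cite{HL} also studied the absence of larger cells for rectangular grids and related sets.
This property depends on the shape of the domain: on a lattice $k$-gon, a constant function needs all $k$ vertices.
It also fails on the grid $\{0,\dots,n-1\}^d$ with $d\ge3$, where the worst case is $\Theta(\log^{d-2}n)$ \cite{CZ}.

Here we show that for homogeneous functions of three variables the property holds on \emph{every} symmetric convex body (Theorem~\ref{th:34}).
We give exact formulae for the numbers of functions with teaching sets of size $3$ and $4$ (Theorem~\ref{th:exact}).
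The limiting average turns out to be an affine invariant of the body.
Its minimum is $34/11$, attained exactly by ellipsoids (Corollary~\ref{cor:avg}).
We also prove that the average is bounded away from $3$ for all bodies, apart from degenerate and small ones (Theorem~\ref{th:gap}).

These results bear on the question of how close an arrangement of rational lines can be to a triangulation.
Eterovi\'c, Figueroa and Urz\'ua \cite[Conjecture~5.4]{EFU} conjecture that the Chern slopes of such arrangements accumulate on all of $[2,5/2]$.
They prove this for $[2,19/8]$, using arrangements whose cells have $13/4$ sides on average.
We reach $[2,27/11]$.
The most negative linear Harbourne constant over $\Q$ that we know from the literature is $-503/181\approx-2.779$ (see \cite{BDH,Har}), and we obtain $-17/6\approx-2.833$.
We do not settle the conjecture of \cite{EFU}; Theorem~\ref{th:gap} shows that our class of arrangements cannot reach $5/2$.

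We remark that rational points of bounded height in the projective plane also give tight examples for the Szemer\'edi--Trotter theorem \cite{Tight}.

\section{Preliminary definitions and results}

Throughout, $K=-K$ is a compact convex subset of $\R^3$ whose integer points span $\R^3$.
A homogeneous function is constant on rays, so we take as its domain the set $S=S(K)$ of primitive integer vectors of $K$.
From now on, a \emph{threshold function} is a map $g:S\to\{0,1\}$ for which there is $a\in\R^3$, orthogonal to no vector of $S$, such that
$$
M_1(g):=\{x\in S: g(x)=1\}=\{x\in S: a\cdot x>0\}.
$$
Let $t(K)$ be the number of these functions.
The cone $C(g)=\cone M_1(g)$ is pointed and three-dimensional, and
\begin{equation}\label{eq:cone}
K\cap\Z^3\subset C(g)\cup(-C(g)).
\end{equation}
Let $T(g)$ be the set of primitive generators of its extreme rays.

Each pair $\pm x\in S$ defines a line $\{a: a\cdot x=0\}$ in the real projective plane.
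These $N=|S|/2$ lines form an arrangement $\A(K)$.
Its cells correspond to the pairs $\{g,1-g\}$.
By duality of cones, the sides of the cell of $g$ correspond to the elements of $T(g)$.

Since $g(-x)=1-g(x)$, we only consider teaching sets contained in $M_1(g)$.
A linear form that is positive on $T(g)$ is positive on $M_1(g)$, so $T(g)$ is teaching.
Crossing the side that corresponds to $x\in T(g)$ changes $g$ only at $\pm x$, so $x$ belongs to every teaching set.
Thus $T(g)$ is the unique minimal teaching set of $g$.

The vertices of $\A(K)$ correspond to the planes $\Pi$ spanned by vectors of $S$.
The \emph{multiplicity} of a vertex, that is, the number of lines through it, equals $|S\cap\Pi|/2$.
We call $x,y\in\Z^3$ a \emph{unimodular pair} if the coordinates of $x\times y$ are coprime.
This means that $x,y$ form a basis of the lattice of integer points in the plane that they span.
Parts (a) and (b) of the next lemma are the classical description of Farey polygons (cf.~\cite{CC}).

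\begin{lemma}\label{lem:plane}
Let $\Pi$ correspond to a vertex of multiplicity $k$.
\begin{itemize}
\item[(a)] Vectors of $S\cap\Pi$ that are consecutive in the cyclic order form a unimodular pair.
\item[(b)] $S\cap\Pi$ contains exactly $2k-3$ sets $\{\pm x,\pm y\}$ and exactly $k-2$ sets $\{\pm x,\pm y,\pm(x+y)\}$, where $x,y$ is a unimodular pair.
\item[(c)] For every $g$, any two vectors of $T(g)$ form a unimodular pair.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x,y$ are consecutive, then by convexity the triangle $\conv\{0,x,y\}$ has no integer points except its vertices.

(b) We use induction on $k$ for symmetric sets with property (a). The case $k=2$ is clear.
For $k\ge3$, let $z$ be a vector of largest Euclidean length, with neighbours $x,y$.
By (a), $x+y$ is a positive integer multiple of $z$.
Since $|x+y|<2|z|$, we have $x+y=z$.
Every vector that forms a unimodular pair with $z$ lies, up to sign, in $x+\Z z$.
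This set has at most two vectors of length at most $|z|$, and these are $x$ and $-y$.
Hence $z$ belongs to two sets of the first kind and one of the second.
Deleting $\pm z$ preserves (a).

(c) Let $x,y\in T(g)$. Their plane meets $C(g)$ in $\cone\{x,y\}$.
By \eqref{eq:cone}, $x$ and $-y$ are consecutive in this plane, and (a) applies.
\end{proof}

\begin{theorem}[Howe, see \cite{Scarf}]\label{th:howe}
If the only integer points of a three-dimensional lattice polytope are its vertices, then they lie on two consecutive lattice planes.
\end{theorem}

The following consequence is contained in the classification of Blanco and Santos \cite{BS}.

\begin{lemma}\label{lem:five}
Let $0,y_1,\dots,y_4\in\Z^3$ be the vertices of a three-dimensional polytope with no other integer points.
Then $y_1,\dots,y_4$ generate $\Z^3$.
If $\sum\alpha_iy_i=0$ with coprime integers $\alpha_i$, then both $1$ and $-1$ occur among $\alpha_1,\dots,\alpha_4$ and $\alpha_0=-\sum\alpha_i$.
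\end{lemma}

\begin{proof}
One of the two planes in Theorem~\ref{th:howe} contains at least three vertices.
Any three of these span an empty triangle, so they form an affine basis of the lattice in that plane.
A vertex in the other plane completes them to an affine basis of $\Z^3$.

If the planes contain four vertices and one vertex, then the four form a parallelogram.
If they contain three and two, then the difference of the two is an integer combination of differences of the three.
In both cases there is an integer affine dependence that has $1$ and $-1$ among its coefficients.
The dependence is unique up to a factor, so it is $\pm(\alpha_0,\dots,\alpha_4)$.
\end{proof}

Denote
$$
\rho(K)=\frac{\vol\{(x,y)\in K\times K:\ x+y\in K\}}{(\vol K)^2}.
$$

\begin{theorem}[\cite{Riesz,Bur}]\label{th:riesz}
We have $\rho(K)\le 15/32$, with equality if and only if $K$ is an ellipsoid.
\end{theorem}

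This is the Riesz rearrangement inequality for three copies of $K$, with Burchard's description of the equality cases.
The value comes from the unit ball $B$.
The intersection $B\cap(B+x)$ has relative volume $1-\frac34|x|+\frac1{16}|x|^3$, and its average over $x\in B$ is $1-\frac9{16}+\frac1{32}=\frac{15}{32}$.

Let $\|\cdot\|$ be the norm with unit ball $K$, and let $\lambda_1\le\lambda_2\le\lambda_3\le1$ be the successive minima of $\Z^3$ in this norm.
Put $L_i=9/\lambda_i$.

\begin{lemma}\label{lem:box}
There is a basis $b_1,b_2,b_3$ of $\Z^3$ with $\|b_i\|\le\frac32\lambda_i$ in which $K$ lies in the box $|x_i|\le L_i$.
Moreover, $\vol K=\Theta(L_1L_2L_3)$ with absolute constants.
\end{lemma}

\begin{proof}
Minkowski's second theorem gives $\frac43\le\lambda_1\lambda_2\lambda_3\vol K\le8$.
By a theorem of Mahler there is a basis with $\|b_i\|\le\max\{1,i/2\}\lambda_i$ (see \cite{Cas} for both).
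Let $x=\sum x_ib_i\in K$ and $\{i,j,l\}=\{1,2,3\}$.
Then $K$ contains $\conv\{\pm x,\pm b_j/\|b_j\|,\pm b_l/\|b_l\|\}$, whose volume is $\frac43|x_i|/(\|b_j\|\,\|b_l\|)$.
Hence $|x_i|\le9/\lambda_i$.
\end{proof}

\section{Cardinality of minimal teaching sets}

\begin{theorem}\label{th:34}
For every $K$ and every threshold function $g$ on $S(K)$, we have $|T(g)|\in\{3,4\}$.
\end{theorem}

\begin{proof}
Clearly $|T(g)|\ge3$.
Suppose that $|T(g)|\ge5$ is possible, and take such an example with $|S|$ minimal.
Delete from $S$ a pair of opposite vertices of $\conv S$.
The remaining set $S'$ spans $\R^3$ and satisfies $S'=S(\conv S')$.
At most one vector of $T(g)$ is deleted, and the others still generate extreme rays for the restriction of $g$ to $S'$.
By minimality, $|T(g)|=5$.

Let $x_1,\dots,x_5$ be the vectors of $T(g)$ in cyclic order, with indices taken modulo $5$.
For $i\ne j$, let $d_{ij}$ be the absolute value of the determinant of the three vectors other than $x_i,x_j$.
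We regard these positive integers as labels on the sides and diagonals of a pentagon with vertices $1,\dots,5$.
The Pl\"ucker relations take the form
\begin{equation}\label{eq:ptolemy}
d_{ik}d_{jl}=d_{ij}d_{kl}+d_{il}d_{jk}\qquad(i,j,k,l\text{ in cyclic order}).
\end{equation}
We claim that at every vertex $i$,
\begin{equation}\label{eq:vertex}
\text{if } d_{i,i-2},\,d_{i,i+2}\ge2,\quad\text{then}\quad
\{d_{i,i-1},\,d_{i,i+1}\}=\{1,\ d_{i,i-2}+d_{i,i+2}\}.
\end{equation}

It is enough to treat $i=5$. Consider the polytope
$$
P=\conv\{0,x_1,x_2,-x_3,-x_4\}\subset K.
$$
Let $\phi$ and $\psi$ be linear forms that are nonnegative on $C(g)$ and define its facets $\cone\{x_1,x_2\}$ and $\cone\{x_3,x_4\}$, respectively.
Then $\phi\le0\le\psi$ on $P$.

Let $y$ be an integer point of $P$.
If $y\in C(g)$, then $\phi(y)=0$, and so $y\in\conv\{0,x_1,x_2\}$.
Otherwise $y\in-C(g)$ by \eqref{eq:cone}, so $\psi(y)=0$ and $y\in\conv\{0,-x_3,-x_4\}$.
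By Lemma~\ref{lem:plane}(c), $y$ is one of the five points defining $P$.

All five are vertices of $P$.
Indeed, $\psi-\phi$ is positive at the four nonzero points, and the only linear relation among these four is
$$
d_{51}x_1+d_{54}(-x_4)-d_{52}x_2-d_{53}(-x_3)=0,
$$
which has two coefficients of each sign.
So Lemma~\ref{lem:five} applies.
The four vectors generate $\Z^3$, hence the four determinants above are coprime.
Therefore both $1$ and $-1$ occur among
$$
d_{51},\quad d_{54},\quad -d_{52},\quad -d_{53},\quad d_{52}+d_{53}-d_{51}-d_{54}.
$$
If $d_{52},d_{53}\ge2$, then the last number must be $-1$, and one of the first two must be $1$.
This proves \eqref{eq:vertex}.

By \eqref{eq:ptolemy}, two crossing diagonals cannot both have label $1$.
Any three diagonals of a pentagon include two that cross, so at most two diagonals have label $1$.
Hence the hypothesis of \eqref{eq:vertex} holds at some vertex.
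After a rotation and a reflection of the indices, we have
$$
d_{13},d_{14}\ge2,\qquad d_{12}=d_{13}+d_{14},\qquad d_{15}=1.
$$
Now \eqref{eq:ptolemy} gives
\begin{equation}\label{eq:two}
d_{13}d_{24}=d_{12}d_{34}+d_{14}d_{23},\qquad
d_{13}d_{25}=d_{12}d_{35}+d_{23}.
\end{equation}
As $d_{12}>d_{13}$, it follows that $d_{24},d_{25}\ge2$.
So \eqref{eq:vertex} applies at vertex $2$, and since $d_{12}>1$ it yields $d_{23}=1$ and $d_{12}=d_{24}+d_{25}$.
Adding the equations \eqref{eq:two}, we obtain
$$
d_{13}d_{12}=d_{12}(d_{34}+d_{35})+d_{14}+1.
$$
Thus $d_{12}$ divides $d_{14}+1$.
This is impossible, because $d_{12}\ge d_{14}+2$.
\end{proof}

Let $t_\kappa(K)$ be the number of functions $g$ with $|T(g)|=\kappa$, and let $\os(K)$ be the average of $|T(g)|$ over all $g$.
Denote
$$
\begin{aligned}
f(K)&=\#\{(x,y)\in S\times S:\ x,y\text{ is a unimodular pair}\},\\
f^+(K)&=\#\{(x,y)\in S\times S:\ x,y\text{ is a unimodular pair and }x+y\in K\}.
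\end{aligned}
$$
Let $c(K)$, $e(K)$, $v(K)$ be the numbers of cells, edges and vertices of $\A(K)$.
We omit $K$ when no confusion can arise.

\begin{theorem}\label{th:exact}
We have $v=\frac18f-\frac16f^+$ and $e=\frac14(f-f^+)$. Furthermore,
$$
t=\tfrac14f-\tfrac16f^++2,\qquad
t_3=\tfrac13f^++8,\qquad
t_4=\tfrac14f-\tfrac12f^+-6,\qquad
\os=\frac{f-f^+}{t}.
$$
\end{theorem}

\begin{proof}
A set $\{\pm x,\pm y\}$ from Lemma~\ref{lem:plane}(b) accounts for $8$ ordered pairs counted by $f$.
A set $\{\pm x,\pm y,\pm(x+y)\}$ accounts for $12$ ordered pairs counted by $f^+$.
The multiplicities of the vertices add up to $e$.
Summing Lemma~\ref{lem:plane}(b) over the vertices, we get
$$
\tfrac18f=2e-3v,\qquad \tfrac1{12}f^+=e-2v,
$$
which determines $v$ and $e$.
Euler's formula $v-e+c=1$ then gives $t=2c$.
By Theorem~\ref{th:34}, $t_3+t_4=t$ and $3t_3+4t_4=4e$.
As in \cite{ABZ}, these two equations yield the remaining formulae.
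\end{proof}

\section{Average cardinality}

\subsection{Wide bodies}

We call a sequence of bodies \emph{wide} if $\lambda_3\to0$.
For example, the dilates of a fixed body form a wide sequence.
Put $\theta=1/(\zeta(2)\zeta(3))$.

\begin{theorem}\label{th:asym}
Along every wide sequence,
$$
f(K)=(\theta+o(1))(\vol K)^2,\qquad f^+(K)=(\theta\rho(K)+o(1))(\vol K)^2.
$$
\end{theorem}

\begin{proof}
We use the coordinates of Lemma~\ref{lem:box} and an elementary case of Ekedahl's sieve \cite{Eke}.
A pair is unimodular if and only if it is linearly independent modulo every prime.

Fix $M$, and let $Q$ be the product of the primes $p\le M$.
Let $D\subset\R^6$ be either $K\times K$ or the set in the definition of $\rho(K)$.
It is convex and symmetric, and $[-Q/2,Q/2]^6\subset\eta D$ with $\eta=O(Q\lambda_3)$.
Hence the number of points of $D$ in any residue class modulo $Q$ lies between $(1-\eta)^6\vol D/Q^6$ and $(1+\eta)^6\vol D/Q^6$.
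So the number of pairs in $D$ that are independent modulo all $p\le M$ is
$$
(1+o(1))\vol D\prod_{p\le M}(1-p^{-2})(1-p^{-3}).
$$

Now choose $x,y$ independently and uniformly among the integer points of the box $|x_i|\le L_i$.
By Lemma~\ref{lem:box}, it remains to show that they are dependent modulo some $p>M$ with probability $O(1/M+1/L_3)$; we can then let $M\to\infty$.

Put $\mu=x_3y_2-x_2y_3$.
We discard the event $x_3\mu=0$, which has probability $O(1/L_3)$.
For a prime $p\le L_3$, dependence has probability $O(p^{-2})$.
For $p>L_3$, the number $x_3$ is invertible modulo $p$, so dependence prescribes $y_1$ and $y_2$ modulo $p$ in terms of $x$ and $y_3$.
If $p\le L_2$, this again has probability $O(p^{-2})$.

Finally, dependence modulo $p$ requires $p\mid\mu$.
The number $\mu$ does not involve $y_1$, and $0<|\mu|\le2L_2^2$, so $\mu$ has at most two prime divisors $p>L_2$.
For each of them, $y_1$ has the prescribed residue with probability $O(1/p+1/L_1)=O(1/L_2)$.
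Summing these estimates completes the proof.
\end{proof}

Theorems \ref{th:riesz}, \ref{th:exact} and \ref{th:asym} give the following sharp bound.

\begin{corollary}\label{cor:avg}
Along every wide sequence,
$$
\os(K)=\frac{12\,(1-\rho(K))}{3-2\rho(K)}+o(1)\ \ge\ \frac{34}{11}-o(1).
$$
For the dilates of a fixed body, the limit equals $34/11$ if and only if the body is an ellipsoid.
In that case $t_3/t\to10/11$ and $t_4/t\to1/11$.
\end{corollary}

\subsection{Arbitrary bodies}

An arrangement is a \emph{near-pencil} if all its lines but one are concurrent.
In that case $\os=3$.
We now show that near-pencils and arrangements of at most $37$ lines are the only way to approach this value.

\begin{lemma}\label{lem:flip}
Let $g,g'$ differ only at $\pm u$, with $T(g)=\{u,x,y\}$ and $|T(g')|=3$.
Then $T(g')=\{-u,\ x+\beta u,\ y+\gamma u\}$ with integers $\beta,\gamma\ge0$.
If $\gamma=0$, then the lines of $u$ and $y$ meet at a vertex of multiplicity $2$.
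\end{lemma}

\begin{proof}
The two triangles share a side, one of whose ends corresponds to the plane $\Pi$ spanned by $u,y$.
So $T(g')$ contains a vector $y'\in\Pi$ other than $-u$.
By Lemma~\ref{lem:plane}(c), $y'=\pm y+\gamma u$ with $\gamma\in\Z$.
Since $g(y')=1$, we have $y'\in\cone\{u,y\}$, so the sign is $+$ and $\gamma\ge0$.
The same argument applies to $x$.
If $\gamma=0$, every vector of $M_1(g)\cap\Pi$ other than $u$ lies in $\cone\{u,y\}\cap\cone\{-u,y\}$, and hence equals $y$.
\end{proof}

The next lemma is a local counterpart of the bound on multiplicities in crystallographic arrangements \cite{Cbound}.

\begin{lemma}\label{lem:ring}
There is an absolute constant $k_0$ with the following property.
If $\A(K)$ is not a near-pencil and $O$ is a vertex of multiplicity $k\ge k_0$, then some cell incident to $O$ is a quadrilateral or shares a side with one.
\end{lemma}

\begin{proof}
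Suppose that the cells incident to $O$ and their neighbours are all triangles.
Let $\Pi$ be the plane of $O$.
List $S\cap\Pi$ cyclically as $u_1,\dots,u_{2k}$, with $\|u_1\|$ minimal.
Perturbing a fixed normal vector of $\Pi$ gives functions $g_i$ that agree outside $\Pi$ and have $M_1(g_i)\cap\Pi=\{u_i,\dots,u_{i+k-1}\}$.
Thus $T(g_i)=\{u_i,-u_{i-1},y_i\}$ for some $y_i\notin\Pi$.
By Lemma~\ref{lem:flip}, $y_{i+1}=y_i+\gamma_iu_i$ with integers $\gamma_i\ge0$.

Suppose that $\gamma_i=\gamma_{i+1}=0$.
In the triangle of $g_{i+1}$, both ends of the side opposite to $O$ then have multiplicity $2$.
The triangle across this side is bounded by the same three lines, so its third vertex is again $O$.
Hence the line of $u_i$ carries only $O$ and one vertex of multiplicity $2$, and $\A(K)$ is a near-pencil.
So no two consecutive $\gamma_i$ vanish.

Use coordinates in $\Pi$ with respect to the basis $u_1,u_2$.
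The vectors $u_2,\dots,u_k$ have positive integer second coordinates.
Therefore the point
$$
w=\tfrac12(y_{k+1}-y_2)=\tfrac12\sum_{i=2}^k\gamma_iu_i\in K\cap\Pi
$$
has second coordinate $H\ge(k-2)/4$.
Put $\ell=1/\|u_1\|$.
The set $K\cap\Pi$ contains $\conv\{\pm\ell u_1,\pm w\}$, of area $2\ell H$.
By Minkowski's first theorem its own area is at most $4\ell^2$, so $\ell\ge H/2$.

For an integer $1\le j\le H/4$, the line with second coordinate $j$ thus meets $K$ in a segment of length at least $H/2$.
This segment contains at least $\varphi(j)\lfloor H/(2j)\rfloor$ primitive vectors, where $\varphi$ is Euler's function.
Hence
$$
4H+2\ \ge\ k\ \ge\ \frac H4\sum_{1\le j\le H/4}\frac{\varphi(j)}{j}.
$$
The sum tends to infinity with $H$, so $H$ and $k$ are bounded.
\end{proof}

\begin{theorem}\label{th:gap}
There is an absolute constant $\varepsilon>0$ such that $\os(K)\ge3+\varepsilon$ whenever $\A(K)$ has more than $37$ lines and is not a near-pencil.
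\end{theorem}

\begin{proof}
We have $\os=3+t_4/t$.
Suppose first that $t_4=0$.
By Lemma~\ref{lem:flip}, all the sets $T(g)$ generate the same lattice.
Every vector of $S$ belongs to one of them, so it is an integer combination of the vectors of any $T(g)$.
A simplicial arrangement with this property is called crystallographic.
By the classification of Cuntz and Heckenberger \cite{CH,Ccrys}, a crystallographic arrangement of rank three is a near-pencil or has at most $37$ lines.

So if the theorem fails, there is a sequence of bodies with $N\to\infty$ and $t_4/t\to0$, none of which gives a near-pencil.
By Corollary~\ref{cor:avg}, $L_3$ stays bounded.
Since $t=O(N^2)$, it suffices to find $\Omega(N^2)$ quadrilaterals.
We pass to subsequences freely, and the implied constants may depend on the sequence.

Let $m$ be the largest multiplicity of a vertex, and let $r=N-m\ge2$.
Adding the $r$ lines one at a time to the $m$ concurrent ones shows that $c\ge m(r+1)$.
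By Theorem~\ref{th:exact}, the number of triangles is $4+2(e-2v)$, and $e-2v$ is the sum of $k-2$ over the multiplicities $k$ of all vertices.
Any vertex other than the chosen one of multiplicity $m$ lies on at least $k-1$ of the $r$ lines.
Hence $e-2v\le m-2+\binom r2$, and
$$
\frac{t_3}{t}\le\frac{2m+r(r-1)}{m(r+1)}\le\frac23+\frac rm.
$$
Thus eventually $r\ge m/4$, that is,
\begin{equation}\label{eq:m}
m\le 4N/5.
\end{equation}
We use the coordinates of Lemma~\ref{lem:box} and consider two cases.

\emph{Case 1: $L_2$ is bounded.}
The pair $U=(x_2,x_3)$ takes boundedly many values on $K\cap\Z^3$.
In the affine chart $a_1=1$, the integer points with a given $U\ne0$ define a family of at most $N$ parallel lines.
These lines are equally spaced, with gaps $1/|U|\le1$.
We may assume that each family has either $\Omega(N)$ lines, in which case we call it large, or $o(N)$ lines.
Parallel lines are concurrent, so by \eqref{eq:m} there are large families in two different directions.

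Move the origin to a crossing point of two such families and shrink the plane by the factor $N$.
We may assume that the strip spanned by each large family converges to a strip of positive width or leaves every bounded set.
Travel along a generic line through the common part of two nonparallel limit strips, and count the directions of the limit strips that cover the current point.
This number starts at $0$, changes by at most $1$ at a time, and reaches $2$.
So some closed disc, disjoint from the boundaries of the limit strips, is covered in exactly two directions.

In the original scale, the large families cut out $\Omega(N^2)$ parallelograms in this disc.
Each of the other $o(N)$ lines cuts $O(N)$ of them.
Hence $\Omega(N^2)$ of the parallelograms are cells of $\A(K)$.

\emph{Case 2: $L_2\to\infty$.}
The set $S$ contains all $(i,j,0)$ with coprime $i,j$ such that $|i|\le1/(3\lambda_1)$ and $|j|\le1/(3\lambda_2)$.
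So $N=\Omega(L_1L_2)$, and an affine line contains at most $2L_1+1=o(N)$ points of $S$.
By \eqref{eq:m}, at least $N/5$ vectors of $S$ have $x_3>0$.
Hence some plane $x_3=z>0$ meets $S$ in a set $Y$ of size $\Omega(N)$.

Among the pairs of distinct points of $Y$, there are $\Omega(N^2)$ that are congruent modulo $k_0$.
By the Szemer\'edi--Trotter theorem \cite{ST}, there are $O(N^2/j^3+N/j)$ lines with at least $j\ge2$ points of $Y$.
So only $O(N^2/J)+o(N^2)$ pairs lie on lines with more than $J$ points of $Y$.
Taking $J$ to be a large constant, we see that the congruent pairs span $\Omega(N^2)$ distinct lines.

The segment between two congruent points contains at least $k_0+1$ integer points of $K$, no two of them proportional.
Therefore $\A(K)$ has $\Omega(N^2)$ vertices of multiplicity greater than $k_0$.
Lemma~\ref{lem:ring} assigns a quadrilateral to each of them.
By Theorem~\ref{th:34}, a quadrilateral is assigned to at most $20$ vertices, so there are $\Omega(N^2)$ quadrilaterals.
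\end{proof}

\section{Special arrangements of lines}

\subsection{Partition of the projective plane}

Consider an arrangement of $N$ lines with $v$ vertices whose multiplicities add up to $e$.
Its \emph{Chern numbers} and its \emph{linear Harbourne constant} are (see \cite{EFU,BDH})
$$
\bar c_1^{\,2}=9-5N+3e-4v,\qquad \bar c_2=3-2N+e-v,\qquad H_L=\frac{N-e}{v}.
$$
The ratio $\bar c_1^{\,2}/\bar c_2$ is its \emph{Chern slope}.

\begin{theorem}\label{th:chern}
The lines $x_1a_1+x_2a_2+x_3a_3=0$, where $x\in\Z^3$ and $0<|x|\le R$, cut the projective plane into triangles and quadrilaterals for every $R\ge1$.
As $R\to\infty$, the proportion of triangles tends to $10/11$, the Chern slope tends to $27/11$, and $H_L$ tends to $-17/6$.

Consequently, every number in $[2,27/11]$ is an accumulation point of Chern slopes of arrangements over $\Q$, and the infimum of $H_L$ over such arrangements is at most $-17/6$.
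\end{theorem}

\begin{proof}
This is $\A(K)$ for the ball of radius $R$, so Theorem~\ref{th:34} and Corollary~\ref{cor:avg} apply.
By Theorems \ref{th:exact} and \ref{th:asym} with $\rho=15/32$,
$$
v\sim\tfrac{6}{128}\,\theta(\vol K)^2,\qquad e\sim\tfrac{17}{128}\,\theta(\vol K)^2.
$$
The usual count of primitive vectors gives $N\sim\vol K/(2\zeta(3))$.
Hence $H_L\to-17/6$, and the slope tends to $(51-24)/(17-6)=27/11$.

Suppose that a sequence of arrangements over an infinite field has $N\to\infty$, slopes tending to $s>2$, and $\bar c_1^{\,2}/N^2$ tending to a positive limit.
Then the Chern slopes over that field are dense in $[2,s]$ by \cite[Lemma~4.2]{EFU}.
Our sequence satisfies these conditions.
\end{proof}

We remark that $5\bar c_2-2\bar c_1^{\,2}=t_4/2$ and $\bar c_2\le t/2$ for every $\A(K)$.
So the arrangements covered by Theorem~\ref{th:gap} have slope at most $5/2-\varepsilon/2$.

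\subsection{Partition of the square and orderings of the box}

The \emph{Farey diagram} of order $(m,n)$, where $m,n\ge1$, is the partition of the unit square by the lines $x_1a_1+x_2a_2=x_3$ with $x\in\Z^3$, $|x_1|\le m$, $|x_2|\le n$.
It is used in the study of digital planes \cite{DTZ}.
Its cells are cells of $\A(K)$ for $K=[-m,m]\times[-n,n]\times[-m-n,m+n]$, so Theorem~\ref{th:34} applies.

\begin{corollary}
Every cell of a Farey diagram is a triangle or a quadrilateral.
\end{corollary}

Let $E_n=\{0,\dots,n-1\}$ and $l,m,n\ge2$.
Call a total order of $E_l\times E_m\times E_n$ \emph{additive} if it sorts the points by the values of a linear form.

\begin{corollary}
Every additive order is determined, among all additive orders, by at most $4$ comparisons of pairs of points.
As $l,m,n\to\infty$, the number of additive orders is asymptotic to
$$
\frac{23\,(lmn)^2}{2\,\zeta(2)\zeta(3)},
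$$
and the average number of comparisons needed tends to $74/23$.
\end{corollary}

\begin{proof}
The differences of points of the box are exactly the integer points of
$$
K=[1-l,l-1]\times[1-m,m-1]\times[1-n,n-1].
$$
So additive orders correspond to threshold functions on $S(K)$, and comparisons correspond to their values.
Here $\vol K\sim8lmn$ and $\rho(K)=(3/4)^3$.
It remains to apply Theorems \ref{th:34}, \ref{th:exact} and \ref{th:asym}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABZ} M.~A. Alekseyev, M.~G. Basova, and N.~Yu. Zolotykh, \emph{On the minimal teaching sets of two-dimensional threshold functions}, arXiv:1307.1058.

\bibitem{BDH} T.~Bauer, S.~Di Rocco, B.~Harbourne, J.~Huizenga, A.~Lundman, P.~Pokora, and T.~Szemberg, \emph{Bounded negativity and arrangements of lines}, Int. Math. Res. Not., 2015, pp.~9456--9471.

\bibitem{BS} M.~Blanco and F.~Santos, \emph{Lattice 3-polytopes with few lattice points}, SIAM J. Discrete Math., 30 (2016), pp.~669--686.

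\bibitem{Bur} A.~Burchard, \emph{Cases of equality in the Riesz rearrangement inequality}, Ann. of Math., 143 (1996), pp.~499--527.

\bibitem{Cas} J.~W.~S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, 1959.

\bibitem{CZ} A.~Yu. Chirkov and N.~Yu. Zolotykh, \emph{On the number of irreducible points in polyhedra}, arXiv:1306.4289.

\bibitem{CC} J.~H. Conway and H.~S.~M. Coxeter, \emph{Triangulated polygons and frieze patterns}, Math. Gaz., 57 (1973), pp.~87--94, 175--183.

\bibitem{Ccrys} M.~Cuntz, \emph{Crystallographic arrangements: Weyl groupoids and simplicial arrangements}, Bull. Lond. Math. Soc., 43 (2011), pp.~734--744.

\bibitem{Cbound} M.~Cuntz, \emph{A bound for crystallographic arrangements}, arXiv:1903.00300.

\bibitem{CH} M.~Cuntz and I.~Heckenberger, \emph{Finite Weyl groupoids of rank three}, Trans. Amer. Math. Soc., 364 (2012), pp.~1369--1393.

\bibitem{DTZ} A.~Daurat, M.~Tajine, and M.~Zouaoui, \emph{About the frequencies of some patterns in digital planes. Application to area estimators}, Computers \& Graphics, 33 (2009), pp.~11--20.

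\bibitem{Eke} T.~Ekedahl, \emph{An infinite version of the Chinese remainder theorem}, Comment. Math. Univ. St. Paul., 40 (1991), pp.~53--59.

\bibitem{EFU} S.~Eterovi\'c, F.~Figueroa, and G.~Urz\'ua, \emph{On the geography of line arrangements}, arXiv:1805.00990.

\bibitem{Har} B.~Harbourne, \emph{Asymptotics of linear systems, with connections to line arrangements}, Banach Center Publ., 116 (2018), pp.~87--135.

\bibitem{HL} M.~Harned and I.~Liebman, \emph{An unexpected class of 5+gon-free line patterns}, arXiv:2312.12447.

\bibitem{Riesz} F.~Riesz, \emph{Sur une in\'egalit\'e int\'egrale}, J. London Math. Soc., 5 (1930), pp.~162--168.

\bibitem{Scarf} H.~E. Scarf, \emph{Integral polyhedra in three space}, Math. Oper. Res., 10 (1985), pp.~403--438.

\bibitem{SZ} V.~N. Shevchenko and N.~Yu. Zolotykh, \emph{On the complexity of deciphering threshold functions of $k$-valued logic}, Dokl. Akad. Nauk, 362 (1998), pp.~606--608.

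\bibitem{ST} E.~Szemer\'edi and W.~T. Trotter, \emph{Extremal problems in discrete geometry}, Combinatorica, 3 (1983), pp.~381--392.

\bibitem{Tight} \emph{Tight examples for the Szemer\'edi--Trotter theorem}, arXiv:2612.39750.

\end{thebibliography}

\end{document}
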